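# A sketched finite element method of near-optimal complexity for elliptic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the many-query solution of elliptic finite element equations projected onto the $\rho$ lowest eigenvectors of the discrete Laplacian, in dimension $d\in\{2,3\}$. The sketching algorithm of Lung, Wu, Kamilis and Polydorides spends order $\rho^2$ operations per sample of the parameter field, and its error bound carries the square root of the condition number of the projected matrix. We remove both losses on quasi-uniform unstructured meshes. For every parameter field of contrast at most $K$, our algorithm attains relative error $\varepsilon$, in both the Euclidean and the energy norm, from $\tilde O(K\rho\varepsilon^{-2})$ samples and in $\tilde O(K\rho\varepsilon^{-2}+\rho^{2-1/d})$ online operations. At fixed contrast the earlier guarantee needs order $\rho^{3+2/d}\varepsilon^{-2}\log\rho$ operations for the same Euclidean accuracy. We also prove that, for fine meshes and small $\varepsilon$, every algorithm needs order $K\rho\varepsilon^{-2}$ samples. Our sample count is then optimal up to a constant in three dimensions, and our operation count is optimal up to logarithms once $K\varepsilon^{-2}\ge\rho^{1-1/d}$.

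## 1. Introduction

Real-time prediction and model calibration require the same elliptic model to be solved for a long sequence of parameter fields. The mesh is fixed, so extensive offline work is acceptable. What matters is the online cost of a query, including the number of parameter values it has to read.

Lung, Wu, Kamilis and Polydorides [1] project the finite element method (FEM) equations onto $\rho$ Laplacian eigenvectors and sketch the projected matrix $G$ by sampling rows. Their main result [1, Theorem 4.1] assumes that the sampling probabilities dominate the normalised leverage scores up to a factor $\beta$. It uses $O(\beta^{-1}\varepsilon^{-2}\rho\log\rho)$ samples and $O(\beta^{-1}\varepsilon^{-2}\rho^3\log\rho)$ operations, and gives relative Euclidean error $\sqrt{\kappa(G)}\,\varepsilon/(1-\varepsilon)$ with probability $0.999$. The factor $\kappa(G)$ is of order $\rho^{2/d}$ even for a constant parameter.

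The closest later work we know is that of Polydorides, Wu, Noori, Vandierendonck and Woods [2], who add control variates and a preconditioning change of variables. Their condition number is at most the contrast, but it refers to the transformed variables, that is, to a gradient norm. Their sketches remain dense $\rho\times\rho$ matrices. General randomised linear algebra offers two further savings. The analysis of Sarlós and of Drineas et al. [3, 4] separates $\log\rho$ from the tolerance in the sample count, and preconditioning as in Rokhlin and Tygert [5] lowers the work per sample to about $\rho$. Both control the energy error, so the usual passage to the Euclidean norm still costs $\sqrt{\kappa(G)}$, and both use at least $\rho^2$ operations.

We address the error and the work separately. For the error, we use the leverage score sketch only as a preconditioner, and estimate residuals by sampling the squared gradient of the current iterate. This bounds the whole covariance of the noise rather than its trace. As a result $\kappa(G)$ gives way to an average of eigenvalue ratios, which is bounded in three dimensions and logarithmic in two. For the work, we express the dense projected equations through a sparse system with $\tilde O(\rho)$ unknowns, so that $G$ is never formed. A lower bound shows that little room is left.

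Several ingredients are borrowed. Refinement with fresh samples goes back to Halton [6] and underlies the iterative Hessian sketch [7]. Sampling the squared entries of the current vector is used by Bravyi et al. [8], and Ma, Li and Drineas study residual-aware sampling [9]. The factorisation of eigenvector matrices into Cauchy matrices comes from divide-and-conquer eigensolvers [10, 11, 12], while Beckman, Potter and O'Neil compress Laplacian eigenfunction expansions by a butterfly factorisation [13]. We also use nested dissection [14, 15], the locality of matrix polynomials [16], and rational approximation of spectral projectors [17] in Newman's product form [18]. The contributions of this paper are the resulting complexity theorem and the lower bound.

Section 2 sets out the projected problem and the assumptions. Section 3 builds the sparse formulation. Section 4 presents the algorithm and the main result, Theorem 4.1, and Section 5 proves the lower bound.

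### 1.1. Notation

The $i$th row and $j$th column of $X$ are $X_{(i)}$ and $X^{(j)}$. If $X$ has full column rank, its leverage scores are $\ell_i(X)=X_{(i)}(X^TX)^{-1}X_{(i)}^T$. We use $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_G^2=x^TGx$, and $\preceq$ for the semidefinite order.

The constants $C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on the mesh constant $\sigma$ of Assumption 2.1. The symbol $\tilde O$ also hides a fixed power of $\log(3K\rho/(\gamma\varepsilon))$, with $\gamma$ as in Assumption 2.3.

As in [1], only online operations are counted, and arithmetic is exact. A finite distribution can be tabulated in linear time and then sampled in $O(1)$ operations per draw [19].

## 2. Galerkin finite element preliminaries

Let $-\nabla\cdot p\nabla u=f$ in $\Omega\subset\mathbb R^d$, with $u=0$ on $\partial\Omega$. We use linear elements on a conforming simplicial mesh of $\Omega$ with $k$ elements and $n$ interior nodes. After scaling, the element averages of the parameter form a vector $p\in[1,K]^k$, where $K$ is known.

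**Assumption 2.1.** The domain lies in $[0,1]^d$ and contains an axis-parallel cube of side $1/\sigma$. Every element has diameter at most $h$ and contains a ball of radius $h/\sigma$.

Let $Y_\Delta\in\mathbb R^{kd\times n}$ map nodal values to element gradients, weighted by the square roots of the element volumes. Put $P=\operatorname{diag}(p\otimes1_d)$, with diagonal entries $P_i$. The FEM system and the discrete Laplacian are
$$Au_{\rm opt}=b,\qquad A=Y_\Delta^TPY_\Delta,\qquad \Delta=Y_\Delta^TY_\Delta .$$
We rescale $Y_\Delta$ and $b$ so that $\|\Delta\|=1/8$, and identify vectors with finite element functions. The usual scaling estimates give
$$\|v\|_{L^2}^2\asymp h^d\|v\|^2,\qquad \frac{v^T\Delta v}{\|v\|^2}\asymp h^2\,\frac{\|\nabla v\|_{L^2}^2}{\|v\|_{L^2}^2}. \tag{2.1}$$

### 2.1. The Laplacian basis

Let $L=\Delta+\Xi$, where $\Xi$ is diagonal and $0\preceq\Xi\preceq\lambda_{\min}(\Delta)I$. The choice in [1] is $\Xi=0$, and we allow other choices only to split multiple eigenvalues. Thus $\Delta\preceq L\preceq2\Delta\preceq I/4$.

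Write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $L$. For $\rho<n$, let $\Psi\in\mathbb R^{n\times\rho}$ hold orthonormal eigenvectors for $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\rho)$.

**Lemma 2.2.** We have $\lambda_j\asymp h^2j^{2/d}$. A principal submatrix of $L$ whose nodes lie in a cube of side $ah$, $a\ge1$, has $O((a^2\lambda)^{d/2})$ eigenvalues in $[0,\lambda]$.

*Proof.* The Dirichlet Laplacian on a cube of side $s$ has at most $(s\sqrt\mu/\pi)^d$ eigenvalues in $[0,\mu]$. The functions belonging to the submatrix vanish outside a cube of side $3ah$, so (2.1) and the min–max principle give the second claim. The same comparison with the unit cube gives $\lambda_j\gtrsim h^2j^{2/d}$.

For the upper bound, split the inner cube into at least $j$ cubes of side $s\asymp j^{-1/d}$. If $s\ge Ch$, interpolate a tent function supported in the middle half of each. The interpolants have disjoint supports and Rayleigh quotients $O(h^2/s^2)$ for $L$, so min–max applies. If $s<Ch$, then $\lambda_j\le1\lesssim h^2j^{2/d}$. ∎

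In particular,
$$\bar\kappa:=\frac1\rho\sum_{j=1}^\rho\frac{\lambda_\rho}{\lambda_j}\lesssim\begin{cases}\log(2\rho),&d=2,\\ 1,&d=3.\end{cases} \tag{2.2}$$

**Assumption 2.3.** For some $\gamma\in(0,1]$ we have $\lambda_{\rho+1}-\lambda_\rho\ge\gamma\lambda_{\rho+1}$, and no interval of length $\gamma\lambda_{\rho+1}$ contains more than $\sigma\rho^{1-1/d}$ of $\lambda_1,\dots,\lambda_\rho$.

Only $\log(1/\gamma)$ enters our bounds, and only the operation count. Moreover, an arbitrarily small $\Xi$ enforces the assumption on any mesh satisfying Assumption 2.1. To see this, recall Minami's estimate [20, Corollary 2.4]. If independent diagonal entries with densities at most $\varrho$ are added to a symmetric $n\times n$ matrix, then an interval of length $w$ contains two or more eigenvalues with probability at most $(\varrho nw)^2/2$.

Draw the entries of $\Xi$ uniformly from $[0,\eta_0\lambda_{\min}(\Delta)]$, where $0<\eta_0\le1$. Lemma 2.2 gives $\lambda_{\min}(\Delta)\gtrsim1/n$. By a union bound over $O(1/w)$ intervals, two eigenvalues lie within $w$ of each other with probability $O(wn^4/\eta_0^2)$. Hence some such $\Xi$ has $\gamma\gtrsim\eta_0^2n^{-4}$.

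### 2.2. The projected stiffness matrix

Set $X_\Delta=Y_\Delta\Psi$, $X=P^{1/2}X_\Delta$, $G_\Delta=X_\Delta^TX_\Delta$ and $G=X^TX$. As in [1], the vector $\Psi^Tb$ is given and the target is
$$r=G^{-1}\Psi^Tb,\qquad u_{\rm reg}=\Psi r .$$
We have
$$\tfrac12\Lambda\preceq G_\Delta\preceq\Lambda,\qquad G_\Delta\preceq G\preceq KG_\Delta,\qquad K^{-1}\rho^{2/d}\lesssim\kappa(G)\lesssim K\rho^{2/d}. \tag{2.3}$$
The probabilities used in [1] are $q_i=\ell_i(X_\Delta)/\rho$, and the hypothesis of [1, Theorem 4.1] is that, for some $\beta\in(0,1]$,
$$q_i\ge\beta\,\ell_i(X)/\rho\qquad\text{for all }i. \tag{2.4}$$
Since $G\succeq G_\Delta$ and $P_i\le K$, this always holds with $\beta=1/K$.

## 3. A localised sketched formulation

A sample is expensive because the rows of $X_\Delta$ are dense. We replace $X_\Delta$ by a sparse matrix times a matrix that can be applied quickly. The construction does not involve $p$ and is carried out offline.

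Let $m=\lfloor\lambda_{\rho+1}^{-1/2}\rfloor\ge2$. Then $4/9\le m^2\lambda_{\rho+1}\le1$ and $mh\asymp\rho^{-1/d}$. Consider the Fejér polynomial
$$F(\lambda)=\prod_{a=1}^{m-1}\Bigl(1-\frac{\lambda}{\sin^2(a\pi/m)}\Bigr),\qquad F(\sin^2\phi)=\frac{\sin^2m\phi}{m^2\sin^2\phi}.$$
The second formula gives $0\le F(\lambda)\le\min\{1,1/(m^2\lambda)\}$ on $[0,1]$, and $F\ge4/\pi^2>1/3$ on $[0,m^{-2}]$. The smallest root $z_1$ lies in $[4/m^2,\pi^2/m^2]$. On $[0,z_1)$ the first formula gives $-F'\ge F/z_1$, while $F\le1/4$ on $[z_1,1]$. In particular $-F'\ge m^2/30$ on $[0,m^{-2}]$.

Put $B=F(L)$, $\mu_j=F(\lambda_j)$ and $M=\operatorname{diag}(\mu_1,\dots,\mu_\rho)$. It follows that $\mu_1\ge\dots\ge\mu_{\rho+1}\ge1/3$ are the largest eigenvalues of $B$, and that
$$0\preceq B\preceq I,\qquad \|Y_\Delta B\|\le\frac1m,\qquad |\mu_i-\mu_j|\ge\frac{|\lambda_i-\lambda_j|}{70\lambda_{\rho+1}}\quad(i,j\le\rho+1). \tag{3.1}$$
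We write $g=\gamma/70$, so that $\mu_\rho-\mu_{\rho+1}\ge g$.

Cover $\Omega$ by a grid of $S^d\lesssim\rho$ cubic *cells* of side $2mh$, with $S$ a power of two. Assign each node to its cell, and each row of $Y_\Delta$ to the cell containing the barycentre of its element. A matrix whose indices are assigned to cells is *local* if its non-zero entries only link cells that are $O(1)$ cell widths apart. Since $F$ has degree $m-1$, both $B$ and $Y_\Delta B$ are local.

**Lemma 3.1.** For $\eta\in(0,1/2)$ there is a matrix $E\in\mathbb R^{n\times N}$ with orthonormal columns such that $\|\Psi-EE^T\Psi\|_F\le\eta$. Each column is supported in one cell, and there are $O(\log^d(2\rho/\eta))$ columns per cell.

*Proof.* Fix a cell $Q$ and an integer $j\ge1$, and put $F_j=(3F)^j$. Let $L'$ be the principal submatrix of $L$ on the nodes within distance $jmh$ of $Q$. As $\deg F_j<jm$, the rows of $F_j(L)$ indexed by $Q$ are those of $F_j(L')$, padded with zeros.

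By Lemma 2.2, $L'$ has $O(j^d)$ eigenvalues below $6/m^2$. At its other eigenvalues $0\le F_j\le2^{-j}$. These rows of $F_j(L)$ are therefore within $2^{-j}$, in spectral norm, of a matrix of rank $O(j^d)$. The same holds for the rows of $\Psi$ indexed by $Q$, because $\Psi=F_j(L)\Psi F_j(\Lambda)^{-1}$ and $\|F_j(\Lambda)^{-1}\|\le1$.

In each cell take the $O(j^d)$ leading left singular vectors of this block of $\Psi$. The total squared Frobenius error is at most $S^d\rho4^{-j}$, so $j=O(\log(2\rho/\eta))$ suffices. ∎

The next lemma records the classical divide-and-conquer [10, 11, 12] and nested dissection [14, 15] bounds in the form we need. It rests on two published facts. A Cauchy matrix $(1/(x_i-y_j))$ of order $s$ can be applied in $O(s\log^2(2s))$ operations [21]. Matrices of order $s$ can be multiplied in $O(s^{5/2})$ operations [22], and hence, by block recursion, positive definite ones can be inverted at that cost.

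**Lemma 3.2.** Let $T$ be symmetric and local, with at most $w$ indices per cell.

1. $T$ has an orthogonal eigenvector matrix such that, after precomputation, products with it and with its transpose cost $O(w^2\rho^{2-1/d}\log^2(2w\rho))$ operations.
2. If $T$ is positive definite, a system with matrix $T$ can be solved in $O(w^3\rho^{2-1/d})$ operations without precomputation.

*Proof.* (1) Consider first $D\pm zz^T$, with $D$ diagonal of order $n'$. One Householder reflection in each eigenspace of $D$ leaves $z$ with at most one non-zero entry in that eigenspace. Coordinates where $z$ vanishes give eigenvectors. On the other coordinates the $D_{ii}$ are distinct, the new eigenvalues $y_j$ strictly interlace them, and the eigenvectors are multiples of $(z_i/(D_{ii}-y_j))_i$. So an orthogonal eigenvector matrix, or its transpose, can be applied in $O(n'\log^2(2n'))$ operations.

Now take a dyadic box of $s^d$ cells. Its principal submatrix differs from the direct sum of those of its $2^d$ children by a symmetric matrix with $O(ws^{d-1})$ non-zero rows. This difference is a sum of that many terms $\pm zz^T$, which we add one at a time. The cost of applying the eigenvector matrix of the box therefore satisfies
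$$\mathrm{cost}(s)\le2^d\,\mathrm{cost}(s/2)+O\bigl(w^2s^{2d-1}\log^2(2w\rho)\bigr),\qquad \mathrm{cost}(1)=O(w^2).$$
Since $S^{2d-1}\lesssim\rho^{2-1/d}$, the claim follows.

(2) Call an index interior to a box if $T$ links it only to indices of that box. Process the dyadic boxes from small to large, eliminating interior indices. Once the children of a box of side $s$ have been processed, $O(ws^{d-1})$ of its indices remain. Eliminating the interior ones changes only entries within this set, and the pivot block is positive definite.

The step costs $O((ws^{d-1})^\omega)$, where we take $\omega=3$ for $d=2$ and $\omega=5/2$ for $d=3$. In both cases $(d-1)\omega=2d-1$. Summing over the $(S/s)^d$ boxes of each size gives $O(w^3S^{2d-1})$, and the substitutions cost no more. ∎

Define the local matrices
$$T=E^TBE,\qquad R=mY_\Delta BE ,$$
and note that $\|R\|\le1$. Let $\tau_1\ge\dots\ge\tau_N$ be the eigenvalues of $T$, let $v_1,\dots,v_N$ be the eigenvectors given by Lemma 3.2, and put $V=(v_1|\cdots|v_\rho)$.

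**Proposition 3.3.** Let $\zeta\in(0,1/2)$ and $\eta=g\zeta\rho^{-1/d}/C$, with $C$ sufficiently large. Then $N\ge\rho$ and
$$\tau_\rho\ge\mu_{\rho+1}+g/2,\qquad \tau_a\le\mu_{\rho+1}\quad(a>\rho). \tag{3.2}$$
Moreover, there is an invertible $\Gamma\in\mathbb R^{\rho\times\rho}$ with $O(\rho^{2-1/d})$ non-zero entries such that, for all $y$,
$$\|(X_\Delta\Gamma-RV)y\|\le\zeta\|X_\Delta\Gamma y\|,\qquad \|X_\Delta\Gamma y\|\gtrsim\rho^{-1/d}\|y\|. \tag{3.3}$$

*Proof.* Let $\Phi=E^T\Psi$. For a unit vector $y$, the vector $x=\Phi y$ satisfies $\|Ex-\Psi y\|\le\eta$ and $0<\|x\|\le1$. As $0\preceq B\preceq I$, we get $x^TTx\ge\mu_\rho-2\eta$. Thus $N\ge\rho$ and $\tau_\rho\ge\mu_\rho-2\eta$, which gives the first part of (3.2). The second part is Cauchy interlacing.

From $T\Phi-\Phi M=E^TB(EE^T-I)\Psi$ we obtain
$$\sum_{a,j}(\tau_a-\mu_j)^2\bigl(v_a^T\Phi^{(j)}\bigr)^2\le\eta^2 .$$
For $a,j\le\rho$ let $\Theta_{aj}=v_a^T\Phi^{(j)}$ if $|\tau_a-\mu_j|<g/2$, and let $\Theta_{aj}=0$ otherwise. By (3.1) and Assumption 2.3, each row of $\Theta$ has at most $\sigma\rho^{1-1/d}$ non-zero entries.

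For $a>\rho$ and $j\le\rho$ we have $\mu_j-\tau_a\ge g$. Hence $\|\Phi-V\Theta\|\le2\eta/g$, and
$$\|\Psi-EV\Theta\|\le\delta:=3\eta/g\le1/2 .$$
Both $\Psi$ and $EV$ have orthonormal columns, so the singular values of $\Theta$ lie in $[1-\delta,1+\delta]$. Consequently
$$\|\Psi\Theta^T-EV\|\le\delta\|\Theta\|+\|\Theta\Theta^T-I\|\le4\delta .$$

Put $\Gamma=mM\Theta^T$. Then $X_\Delta\Gamma=mY_\Delta B\Psi\Theta^T$, and (3.1) gives $\|X_\Delta\Gamma-RV\|\le4\delta$. Finally,
$$\|X_\Delta\Gamma y\|\ge\frac m6\sqrt{\lambda_1/2}\,\|y\|\gtrsim\rho^{-1/d}\|y\| .$$
The choice of $\eta$ now yields (3.3). ∎

From now on $\varepsilon\in(0,1)$ is the tolerance and $\zeta=\varepsilon/(CK\rho)$, with $C$ sufficiently large. Then $N=\tilde O(\rho)$, each row of $R$ has $\tilde O(1)$ non-zero entries, and products with $V$, $\Gamma$ and their transposes cost $\tilde O(\rho^{2-1/d})$. The localised problem is
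$$Hy_*=\tilde b,\qquad H=V^TR^TPRV,\qquad \tilde b=\Gamma^T\Psi^Tb .$$
It has nearly the same solution as the original problem, and it inherits hypothesis (2.4).

**Lemma 3.4.** The matrix $G'=\Gamma^{-T}H\Gamma^{-1}$ satisfies $G/2\preceq G'\preceq2G$, and
$$\|\Gamma y_*-r\|_G\le\tfrac\varepsilon2\|r\|_G,\qquad \|\Gamma y_*-r\|\le\tfrac\varepsilon2\|r\|. \tag{3.4}$$
There is a distribution $\tilde q$, independent of $p$, for which (2.4) implies
$$\ell_i(P^{1/2}RV)\le8\rho\,\tilde q_i/\beta\qquad\text{for all }i. \tag{3.5}$$

*Proof.* By (3.3), $\|P^{1/2}(X_\Delta\Gamma-RV)y\|\le\sqrt K\zeta\|\Gamma y\|_G$. Hence
$$(1-\sqrt K\zeta)^2G\preceq G'\preceq(1+\sqrt K\zeta)^2G .$$
Since $\Gamma y_*=G'^{-1}\Psi^Tb$, its relative error in the $G$-norm is $O(\sqrt K\zeta)$. By (2.3), its relative Euclidean error is $O(K\rho^{1/d}\zeta)$. This proves (3.4).

The matrix $Z=(RV\Gamma^{-1}-X_\Delta)G_\Delta^{-1/2}$ does not depend on $p$, and $\|Z\|\le\zeta$. Thus $K\|Z\|_F^2\le1$, and there is a distribution $q'$ with $q_i'\ge K\|Z_{(i)}\|^2$. Using $G'^{-1}\preceq2G^{-1}\preceq2G_\Delta^{-1}$, we find
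$$\ell_i(P^{1/2}RV)=P_i\bigl\|(RV\Gamma^{-1})_{(i)}G'^{-1/2}\bigr\|^2\le4\ell_i(X)+4K\|Z_{(i)}\|^2 .$$
Take $\tilde q=(q+q')/2$. ∎

A sketch of $R^TPR$ is local, but restricting it to the range of $V$ destroys this property. We impose the restriction instead by a local penalty with auxiliary unknowns.

**Lemma 3.5.** For $\theta\ge2$ there are $\nu=O(\log^2(2\theta/\gamma))$ and a positive semidefinite quadratic form $\mathcal Q(x_0,\dots,x_\nu)$ on $(\mathbb R^N)^{\nu+1}$ with the following properties. Its matrix is local, its restriction to $x_0=0$ is positive definite, and
$$\min_{x_1,\dots,x_\nu}\mathcal Q=x_0^TT_\theta x_0,\qquad T_\theta=\sum_a\chi_av_av_a^T,$$
where $0\le\chi_a\le1/\theta$ for $a\le\rho$ and $\chi_a\ge\theta$ for $a>\rho$.

*Proof.* Let $T'=T-\mu_{\rho+1}I$. Let $\alpha_1,\dots,\alpha_\nu$ list the numbers $2^{-i}$, $0\le i\le\lceil\log_2(2/g)\rceil$, each repeated $j$ times. Define
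$$\mathcal Q=\theta(\nu+1)\Bigl(\|x_\nu\|^2+\sum_{i=1}^\nu\alpha_i^{-2}\bigl\|(T'+\alpha_iI)x_i-(T'-\alpha_iI)x_{i-1}\bigr\|^2\Bigr).$$
The matrix of $\mathcal Q$ is local, and the form decouples in the eigenbasis of $T$. We may therefore replace $T'$ by a scalar $t$, which by (3.2) satisfies either $g/2\le t\le1$ or $t\le0$. Write $e_i=(t+\alpha_i)x_i-(t-\alpha_i)x_{i-1}$.

If $t\ge g/2$, choose $x_i=\frac{t-\alpha_i}{t+\alpha_i}x_{i-1}$, so that all $e_i$ vanish. Every factor has modulus at most $1$. At least $j$ of the $\alpha_i$ lie in $[t,2t]$, and their factors have modulus at most $1/3$. Thus $\chi_a\le\theta(\nu+1)9^{-j}$, which is at most $1/\theta$ for some $j=O(\log(2\theta/\gamma))$.

If $t\le0$, then $|t-\alpha_i|\ge\max\{\alpha_i,|t+\alpha_i|\}$, so $|x_{i-1}|\le|x_i|+|e_i|/\alpha_i$. Summation and the Cauchy–Schwarz inequality give $\mathcal Q\ge\theta x_0^2$.

Finally, suppose that $\mathcal Q=0$ and $x_0=0$. Then all $x_i$ vanish, by forward recursion if $t>0$ and by backward recursion from $x_\nu=0$ if $t\le0$. ∎

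Draw $c_0=\lceil C\beta^{-1}\rho\log(2\rho)\rceil$ independent indices $i_j$ from $\tilde q$, take $\theta=CKN$, and set
$$\hat A=\frac1{c_0}\sum_{j=1}^{c_0}\frac{P_{i_j}}{\tilde q_{i_j}}R_{(i_j)}^TR_{(i_j)},\qquad J=V^T(\hat A+T_\theta)^{-1}V. \tag{3.6}$$

**Proposition 3.6.** Assume (2.4), and let the constants in $c_0$ and $\theta$ be sufficiently large. With probability at least $1-2\cdot10^{-4}$, the matrix $J$ is well defined, can be applied in $\tilde O(\rho^{2-1/d})$ operations, and satisfies
$$\|I-H^{1/2}JH^{1/2}\|\le1/2. \tag{3.7}$$

*Proof.* We use the matrix Bernstein bound [23, Section 6.4], in the form of [1, Lemma 3.5]. Suppose that $c$ rows of a matrix of full column rank $\rho$ are drawn with probabilities at least $\beta'\ell_i/\rho$, and let $0<\epsilon\le1$. Then the rescaled sample Gram matrix lies between $1-\epsilon$ and $1+\epsilon$ times the true one, except with probability at most $2\rho\exp(-3c\beta'\epsilon^2/(16\rho))$.

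By (3.5), $\hat H=V^T\hat AV$ therefore satisfies $0.9H\preceq\hat H\preceq1.1H$, except with probability $10^{-4}$. Also $\mathbb E\operatorname{tr}\hat A\le KN$, so $\|\hat A\|\le10^4KN$, except with probability $10^{-4}$. Assume both bounds.

Let $x=Vy+z$ with $V^Tz=0$. Then $\|y\|_{\hat H}\le\|x\|_{\hat A}+\|\hat A\|^{1/2}\|z\|$. By Cauchy–Schwarz and Lemma 3.5,
$$x^T(\hat A+T_\theta)x\ge\|x\|_{\hat A}^2+\theta\|z\|^2\ge\frac{y^T\hat Hy}{1+\|\hat A\|/\theta}.$$
In particular $\hat A+T_\theta$ is positive definite. By the Schur complement formula, $y^TJ^{-1}y$ is the minimum of the left side over $z$. The choice $z=0$ gives $J^{-1}\preceq\hat H+I/\theta$. Since $\lambda_{\min}(H)\gtrsim\rho^{-2/d}$ by (3.3), and $N\ge\rho$, we obtain $0.8H\preceq J^{-1}\preceq1.2H$. This implies (3.7).

The form $x_0^T\hat Ax_0+\mathcal Q$ is positive definite and local, with $\tilde O(1)$ indices per cell. To compute $Jy$, solve its linear system with right-hand side $(Vy,0,\dots,0)$ and return $V^Tx_0$. Lemma 3.2 gives the cost. ∎

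The last tool samples the squared gradient of an iterate without visiting the whole mesh. It is a cellwise version of the rejection sampler in [24].

**Lemma 3.7.** Let $x\in\mathbb R^N$ with $Rx\ne0$, and put $\pi_i=(Rx)_i^2/\|Rx\|^2$. After $\tilde O(\rho)$ operations, we can draw independent indices $i$ from $\pi$, and evaluate $\pi_i$, at expected cost $\tilde O(1)$ each. No entry of $p$ is read.

*Proof.* The rows of $R$ assigned to a cell $Q$ form a matrix with $\tilde O(1)$ non-zero columns. Offline, factor it as $U_QC_Q$, where $U_Q$ has $w_Q=\tilde O(1)$ orthonormal columns, and tabulate the distribution $\|(U_Q)_{(i)}\|^2/w_Q$.

Online, compute all $z_Q=C_Qx$ and tabulate the distribution $\|z_Q\|^2/\|Rx\|^2$ on the cells, using $\|Rx\|^2=\sum_Q\|z_Q\|^2$. For each sample, draw a cell $Q$. Then propose rows from its offline table until one is accepted, accepting $i$ with probability
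$$\frac{((U_Q)_{(i)}z_Q)^2}{\|(U_Q)_{(i)}\|^2\,\|z_Q\|^2}.$$
The accepted row has law $\pi$, and the expected number of proposals is $w_Q$. ∎

## 4. Complexity and error analysis

The algorithm has two variants, which differ in how residuals are sampled. With $C$ sufficiently large, their parameters are as follows.

- Variant (a) takes $\beta$ from (2.4), $\Upsilon=C\varepsilon^{-2}$ and $t_*=\lceil\log_2\Upsilon\rceil$.
- Variant (b) takes $\beta=1/K$, $\Upsilon=C\bar\kappa\varepsilon^{-2}$ and $t_*=\lceil\log_2(K\rho\Upsilon)\rceil$.

In both variants
$$c_t=\Bigl\lceil144\,\beta^{-1}\rho\,\max\bigl\{1,\Upsilon(2/3)^{t_*-t}\bigr\}\Bigr\rceil,\qquad t=1,\dots,t_*. \tag{4.1}$$

> **Algorithm 1** (one query). *Input:* $\Psi^Tb$ and access to the entries of $p$.
>
> 1. Assemble $\hat A$ as in (3.6). Set $\tilde b=\Gamma^T\Psi^Tb$ and $y_0=0$.
> 2. For $t=1,\dots,t_*$:
>    - Compute $x=Vy_{t-1}$. Let $\pi=\tilde q$ in variant (a), and $\pi_i=(Rx)_i^2/\|Rx\|^2$ in variant (b).
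>    - Draw fresh independent indices $i_1,\dots,i_{c_t}$ from $\pi$ and form
>      $$a_t=\frac1{c_t}\sum_{j=1}^{c_t}\frac{P_{i_j}(Rx)_{i_j}}{\pi_{i_j}}R_{(i_j)}^T,$$
>      taking $a_t=0$ if $Rx=0$.
>    - Set $y_t=y_{t-1}+J(\tilde b-V^Ta_t)$.
> 3. Return $\hat r=\Gamma y_{t_*}$.

The algorithm reads at most $c=c_0+\dots+c_{t_*}$ entries of $p$. Its work consists of:

- $\tilde O(c_0+\rho)$ operations to assemble $\hat A$, since the rows of $R$ are sparse;
- $\tilde O(c_t+\rho)$ expected operations to sample and form $a_t$, by Lemma 3.7;
- $\tilde O(\rho^{2-1/d})$ operations for each product with $V$, $\Gamma$, their transposes or $J$, of which there are $O(t_*)=\tilde O(1)$.

We abort if a pivot is singular, or if the work exceeds $10^4$ times this bound on its expectation.

**Theorem 4.1.** Let Assumptions 2.1 and 2.3 hold, and let $\varepsilon\in(0,1)$, $p\in[1,K]^k$ and $b\in\mathbb R^n$. Put $r=G^{-1}\Psi^Tb$.

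**(a)** Under hypothesis (2.4), variant (a) uses
$$c=O\bigl(\beta^{-1}\rho\,(\log(2\rho)+\varepsilon^{-2})\bigr)$$
samples. With probability exceeding $0.999$, its output satisfies $\|\hat r-r\|_G\le\varepsilon\|r\|_G$, and hence $\|\hat r-r\|\le\sqrt{\kappa(G)}\,\varepsilon\|r\|$.

**(b)** Without any hypothesis on the leverage scores, variant (b) uses
$$c=O\bigl(K\rho\,(\log(2K\rho)+\bar\kappa\,\varepsilon^{-2})\bigr)$$
samples, where $\bar\kappa=O(1)$ for $d=3$ and $\bar\kappa=O(\log(2\rho))$ for $d=2$. With probability exceeding $0.999$, its output satisfies both
$$\|\hat r-r\|\le\varepsilon\|r\|\qquad\text{and}\qquad\|\hat r-r\|_G\le\varepsilon\|r\|_G. \tag{4.2}$$

Each variant takes $\tilde O(c+\rho^{2-1/d})$ operations.

*Proof.* By (4.1), $c=c_0+O(\beta^{-1}\rho(t_*+\Upsilon))$, which gives the sample counts. The operation count was established above. For the error, we condition on a sketch $\hat A$ for which the conclusion of Proposition 3.6 holds.

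*The error recursion.* Let $u_i^T$ be the rows of $P^{1/2}RVH^{-1/2}$. Then $\sum_iu_iu_i^T=I$ and $\|u_i\|^2=\ell_i(P^{1/2}RV)$. Put
$$e_t=H^{1/2}(y_t-y_*),\qquad \xi_t=H^{-1/2}(V^Ta_t-Hy_{t-1}),\qquad \bar J=H^{1/2}JH^{1/2}.$$
Then $e_t=(I-\bar J)e_{t-1}-\bar J\xi_t$, where $\|I-\bar J\|\le1/2$ and $\|\bar J\|\le3/2$.

In both variants $\pi_i=0$ implies $(RVy_{t-1})_i=0$. In variant (a) this follows from (3.5). So $\xi_t$ has mean zero given the past, and
$$\mathbb E[\xi_t\xi_t^T\mid\text{past}]\preceq\frac1{c_t}\sum_{i:\,\pi_i>0}\frac{P_i(RVy_{t-1})_i^2}{\pi_i}\,u_iu_i^T. \tag{4.3}$$
The second moments $\Sigma_t=\mathbb E[e_te_t^T]$ therefore obey
$$\Sigma_t=(I-\bar J)\Sigma_{t-1}(I-\bar J)+\bar J\,\mathbb E[\xi_t\xi_t^T]\,\bar J. \tag{4.4}$$

In variant (a), put $s_t=\operatorname{tr}\Sigma_t$ and $s_*=\|y_*\|_H^2$. By (3.5), the right side of (4.3) has trace at most $8\rho\|y_{t-1}\|_H^2/(\beta c_t)$. Also $\mathbb E\|y_{t-1}\|_H^2\le2(s_*+s_{t-1})$.

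In variant (b), put $s_t=\rho\|\Sigma_t\|$ and $s_*=\|RVy_*\|^2$. The factor $(RVy_{t-1})_i^2$ in (4.3) now cancels, so the right side is at most
$$\frac K{c_t}\,\|RVy_{t-1}\|^2\,I$$
in the semidefinite order. As $P\succeq I$ and $\operatorname{tr}\Sigma_{t-1}\le s_{t-1}$, we have $\mathbb E\|RVy_{t-1}\|^2\le2(s_*+s_{t-1})$.

Take traces in (4.4) for variant (a), and norms for variant (b). In both cases
$$s_t\le\frac14s_{t-1}+\frac{36\rho}{\beta c_t}(s_*+s_{t-1})\le\frac12s_{t-1}+\frac{s_*}{4\Upsilon}\Bigl(\frac32\Bigr)^{t_*-t}.$$
Summing the geometric series gives $s_{t_*}\le2^{-t_*}s_0+s_*/\Upsilon$. We have $s_0=s_*$ in variant (a), and $s_0=\rho\|y_*\|_H^2\le K\rho s_*$ in variant (b). By the choice of $t_*$,
$$s_{t_*}\le2s_*/\Upsilon. \tag{4.5}$$

*The energy error.* In both variants $\operatorname{tr}\Sigma_{t_*}\le s_{t_*}$ and $s_*\le\|y_*\|_H^2$. Lemma 3.4 and (4.5) give
$$\mathbb E\|\hat r-\Gamma y_*\|_G^2\le2\operatorname{tr}\Sigma_{t_*}\lesssim\|r\|_G^2/\Upsilon .$$

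*The Euclidean error in variant (b).* By Lemma 3.4 and (2.3), $\Gamma H^{-1}\Gamma^T=G'^{-1}\preceq4\Lambda^{-1}$. By (3.3) and (3.4), $s_*\le4\|X_\Delta\Gamma y_*\|^2\le9\lambda_\rho\|r\|^2$. Hence
$$\mathbb E\|\hat r-\Gamma y_*\|^2\le\|\Sigma_{t_*}\|\operatorname{tr}(\Gamma H^{-1}\Gamma^T)\le\frac{2s_*}{\rho\Upsilon}\cdot4\sum_{j\le\rho}\frac1{\lambda_j}\le\frac{72\,\bar\kappa}{\Upsilon}\|r\|^2 .$$

By Markov's inequality and the choice of $\Upsilon$, each of these two relative errors exceeds $\varepsilon/2$ with probability at most $10^{-4}$. Adding (3.4) gives the stated bounds. The sketch fails with probability at most $2\cdot10^{-4}$, and the work limit is reached with probability at most $10^{-4}$. The total failure probability is thus at most $5\cdot10^{-4}$. ∎

The error of the full approximation follows at once.

**Corollary 4.2.** With probability exceeding $0.999$, the vector $\hat u=\Psi\hat r$ from variant (b) satisfies
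$$\|u_{\rm opt}-\hat u\|\le(1+\varepsilon)\|u_{\rm opt}-u_{\rm reg}\|+\varepsilon\|u_{\rm opt}\|,$$
$$\|u_{\rm opt}-\hat u\|_A^2\le\min_{y}\|u_{\rm opt}-\Psi y\|_A^2+\varepsilon^2\|u_{\rm opt}\|_A^2 .$$

*Proof.* The first bound is (4.2) and the triangle inequality. The second is (4.2) and Pythagoras' theorem, since $u_{\rm reg}$ is the $A$-orthogonal projection of $u_{\rm opt}$ onto the range of $\Psi$. ∎

The localisation is needed only for the operation count. For any mesh and any orthonormal $\Psi$, one can run Algorithm 1 with $R=X_\Delta$, $V=\Gamma=I$, $\tilde q=q$ and $J=\hat A^{-1}$. The same proof gives the sample counts and error bounds of Theorem 4.1, with $\bar\kappa$ replaced by $\|G_\Delta\|\operatorname{tr}(G_\Delta^{-1})/\rho$. The sample count in (a) is of a familiar type [3, 4], and the new content of that part is its operation count.

Table 1 compares the guarantees at equal Euclidean accuracy. To certify error $\varepsilon$, Theorem 4.1 of [1] must be applied with tolerance at most $\varepsilon/\sqrt{\kappa(G)}$.

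| Method | Samples | Operations, $d=2$ | Operations, $d=3$ |
|---|---|---|---|
| Theorem 4.1 of [1] | $\rho^{1+2/d}\varepsilon^{-2}$ | $\rho^4\varepsilon^{-2}$ | $\rho^{11/3}\varepsilon^{-2}$ |
| The same sketch, solved as in [5] | $\rho^{1+2/d}\varepsilon^{-2}$ | $\rho^3\varepsilon^{-2}$ | $\rho^{8/3}\varepsilon^{-2}$ |
| Theorem 4.1(b) above | $\rho\varepsilon^{-2}$ | $\rho\varepsilon^{-2}+\rho^{3/2}$ | $\rho\varepsilon^{-2}+\rho^{5/3}$ |

*Table 1. Cost of guaranteeing relative Euclidean error $\varepsilon$ at fixed contrast, with logarithms omitted.*

## 5. Optimality results

We now show that neither more offline work nor a better adaptive sampling rule can substantially reduce the sample count. The bound holds on every sufficiently fine mesh, for the basis of [1]. The proof uses Fano's method and the Varshamov–Gilbert packing [25].

**Theorem 5.1.** Let Assumption 2.1 hold and let $\Xi=0$. There is $C_0=C_0(\sigma)$ such that, whenever
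$$\rho\ge C_0,\qquad K\ge4,\qquad \varepsilon^{-2}\ge C_0\log\rho,\qquad k\ge C_0K\rho^3\varepsilon^{-2},$$
some $b\in\mathbb R^n$ has the following property. Suppose that a randomised algorithm adaptively reads at most $c$ entries of $p$ and, for every $p\in[1,K]^k$, achieves at least one of the two bounds in (4.2) with probability at least $2/3$. Then
$$c\ge\frac{K\rho}{C_0\,\varepsilon^2}.$$

*Proof.* We choose a small constant $a$, then a large constant $C_1$, and finally $C_0$. Implied constants are independent of all three. Put $\delta=C_1\varepsilon$, which is as small as we wish when $C_0$ is large.

Write $|v|_0=\|v\|_{L^2}$ and $|v|_1=\|\nabla v\|_{L^2}$. Let $\Pi_j$ be the projector onto the span $\mathcal S_j$ of the first $j$ eigenvectors. It is orthogonal for both $\|\cdot\|$ and $|\cdot|_1$. By (2.1) and Lemma 2.2, finite element functions satisfy $|\Pi_jv|_0\lesssim|v|_0$ and
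$$|v|_1\lesssim j^{1/d}|v|_0\quad(v\in\mathcal S_j),\qquad |v|_0\lesssim(j+1)^{-1/d}|v|_1\quad(v\perp\mathcal S_j). \tag{5.1}$$
For $\varphi\in C_c^\infty(\Omega)$, with nodal interpolant $I_h\varphi$, we also have
$$|\varphi-\Pi_\rho I_h\varphi|_1\lesssim\rho^{-1/d}\|\nabla^2\varphi\|_\infty. \tag{5.2}$$
Indeed, $|\varphi-I_h\varphi|_1\lesssim h\|\nabla^2\varphi\|_\infty$ and $h\lesssim\rho^{-1/d}$. By (5.1), the function $w=(I-\Pi_\rho)I_h\varphi$ then satisfies
$$|w|_1^2=\int\nabla(I_h\varphi-\varphi)\cdot\nabla w-\int(\nabla\cdot\nabla\varphi)\,w\lesssim\rho^{-1/d}\|\nabla^2\varphi\|_\infty|w|_1 .$$

*A family of parameters.* Split the inner cube into $n_0=\lfloor(a\rho)^{1/d}\rfloor^d\asymp a\rho$ cubes $Q$, with lower corners $x_Q$ and side $l\asymp(a\rho)^{-1/d}$. Fix a non-zero $\phi\in C_c^\infty((0,1)^d)$ with $|\nabla\phi|\le1$. Fix also $\phi_*\in C_c^\infty((0,1)^d)$ equal to $x_1$ near the support of $\phi$. For $s\in\{-1,0,1\}^{n_0}$ put
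$$\varphi_*=\sum_Ql\,\phi_*\Bigl(\frac{x-x_Q}l\Bigr),\qquad \varphi_s=\sum_Qs_Q\,l\,\phi\Bigl(\frac{x-x_Q}l\Bigr).$$
Then $\nabla\varphi_*\cdot\nabla\varphi_s=\partial_1\varphi_s$. For all these functions the right side of (5.2) is $O(a^{1/d})$.

Call an element *heavy* if the leverage scores of its $d$ rows in $X_\Delta$ sum to more than $\rho/(ak)$. There are at most $ak$ heavy elements, of total volume $O(a)$. Let $\xi_s$ vanish on heavy elements and equal the element average of $\partial_1\varphi_s$ on the others. It depends linearly on $s$, and
$$|\xi_s|\le1,\qquad |\xi_s-\partial_1\varphi_s|_0\lesssim h/l+a^{1/2}\lesssim a^{1/d}.$$
Set $p_s=2+\delta\xi_s$, which takes values in $[3/2,5/2]$. Greedy packing and Hoeffding's inequality give a set $\mathcal C\subset\{0,1\}^{n_0}$ of size at least $e^{n_0/8}$, with pairwise Hamming distances at least $n_0/4$.

*The load.* We need one load for which many of these parameters have solutions of small $L^2$ norm. Let $\rho'=\lfloor\delta^dn_0\rfloor$, let $\mathcal W$ be the orthogonal complement of $\mathcal S_{\rho'}$ in $\mathcal S_\rho$, and put $u_*=(\Pi_\rho-\Pi_{\rho'})I_h\varphi_*$. By (5.1) and (5.2),
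$$|u_*|_0\lesssim l,\qquad |u_*-\varphi_*|_1\lesssim a^{1/d}+\delta .$$
For $s\in\mathcal C$ define $w_s\in\mathcal W$ and $z_s\in\mathcal S_{\rho'}$ by
$$\int p_s\nabla w_s\cdot\nabla v=2\int\nabla u_*\cdot\nabla v\quad(v\in\mathcal W),$$
$$\int\nabla z_s\cdot\nabla v=\delta\int\xi_s\nabla w_s\cdot\nabla v\quad(v\in\mathcal S_{\rho'}).$$
Testing with $w_s-u_*$ and with $z_s$ gives $|w_s-u_*|_1\lesssim\delta$ and $|z_s|_1\lesssim\delta$. In particular $|z_s|_1\le1$. By (5.1), $|w_s|_0\lesssim l+\delta(\rho'+1)^{-1/d}\lesssim l$. The two equations together say that $w_s$ is the projected solution in $\mathcal S_\rho$ for the parameter $p_s$ and the load $\Delta(2u_*+z_s)$.

The unit ball of $(\mathcal S_{\rho'},|\cdot|_1)$ is covered by $(3/l)^{\rho'}$ balls of radius $l$. Now $\rho'\log(3/l)\lesssim\delta^2n_0\log\rho\le C_1^2n_0/C_0$, so the number of balls is at most $e^{n_0/16}$ for large $C_0$. We may therefore shrink $\mathcal C$, keeping $|\mathcal C|\ge e^{n_0/16}$, so that all the $z_s$ lie within $2l$ of one of them, say $z$.

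Take $b=\Delta(2u_*+z)$, and let $u_s\in\mathcal S_\rho$ be the projected solution for $p_s$ and $b$. Then $|u_s-w_s|_1\le2l$. With Poincaré's inequality this gives
$$|u_s|_0\lesssim l,\qquad |u_s-\varphi_*|_1\lesssim a^{1/d}+\delta+l. \tag{5.3}$$

*Separation.* Let $s\ne s'$ be in $\mathcal C$, and put $e=s-s'$ and $v=\Pi_\rho I_h\varphi_e$. Subtracting the two projected equations and using (5.2) and (5.3),
$$\int p_{s'}\nabla(u_{s'}-u_s)\cdot\nabla v=\delta\int\xi_e\nabla u_s\cdot\nabla v=\delta\bigl(|\partial_1\varphi_e|_0^2+O(a^{1/d}+\delta+l)\bigr).$$
Here $|\partial_1\varphi_e|_0^2\gtrsim n_0l^d\gtrsim1$ and $|v|_1\lesssim1$. Fix $a$ sufficiently small. For large $C_0$ we obtain
$$|u_s-u_{s'}|_1\gtrsim\delta=C_1\varepsilon. \tag{5.4}$$

*Random parameters.* Given $s$, let $p=2$ on heavy elements. On the others, independently, let $p=K$ with probability $(p_s-1)/(K-1)$ and $p=1$ otherwise. Then $\mathbb Ep=p_s$, and each entry has variance at most $2K$.

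Let $U=X_\Delta G_\Delta^{-1/2}$. The leverage scores sum to $\rho$, and each random element accounts for at most $\rho/(ak)$ of this sum. Independence therefore gives, for large $C_0$,
$$\mathbb E\|U^T(P-\mathbb EP)U\|_F^2\le\frac{2K\rho^2}{ak}\le\frac{2\varepsilon^2}{C_0\,a\rho}\le\frac{\varepsilon^2l^2}6 .$$
With probability at least $5/6$, the norm on the left is at most $\varepsilon l$. On that event $G_\Delta\preceq G\preceq4G_\Delta$, and the projected solution $u$ for $p$ satisfies $|u-u_s|_1\le\varepsilon l|u_s|_1$. By (5.3), $|u|_1\lesssim1$ and $|u|_0\lesssim l$.

If the output satisfies the energy bound in (4.2), then $|\Psi\hat r-u|_1\lesssim\varepsilon$. If it satisfies the Euclidean bound, then (2.1) and (5.1) give $|\Psi\hat r-u|_1\lesssim\rho^{1/d}\varepsilon l\lesssim a^{-1/d}\varepsilon$. In either case $|\Psi\hat r-u_s|_1\lesssim a^{-1/d}\varepsilon$. Fix $C_1$ so that this is less than half the separation in (5.4). Choosing the nearest $u_s$ then recovers $s$ with probability at least $2/3-1/6=1/2$.

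*Information.* Compare the law of the algorithm's transcript under $s$ with its law under $s=0$. Heavy elements and repeated reads contribute no Kullback–Leibler divergence. Any other read compares Bernoulli laws with means $(1+\delta\xi)/(K-1)$ and $1/(K-1)$, where $|\xi|\le1$. Their divergence is at most their $\chi^2$-divergence, which is at most $\delta^2/(K-2)$.

By the chain rule, the mutual information between a uniform $s\in\mathcal C$ and the transcript is at most $c\delta^2/(K-2)$. Fano's inequality gives
$$\frac{c\,\delta^2}{K-2}\ge\frac12\log|\mathcal C|-\log2\ge\frac{n_0}{32}-\log2 .$$
Since $n_0\asymp a\rho$ and $\delta=C_1\varepsilon$, the theorem follows. ∎

In the range of Theorem 5.1, the sample count of variant (a) with $\beta=1/K$ is optimal up to a constant for the energy norm. If also $\varepsilon^{-2}\gtrsim\log(K\rho)$, the count of variant (b) is optimal for the Euclidean norm, up to a constant when $d=3$ and up to a factor $\log\rho$ when $d=2$.

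Each read costs an operation. In the same range, the operation counts are therefore optimal up to the logarithms in $\tilde O$ whenever $K\varepsilon^{-2}\gtrsim\rho^{1-1/d}$. This inequality holds for every tolerance at which the error bound of [1, Theorem 4.1] is below one. Indeed, such a tolerance has $\varepsilon^{-2}>\kappa(G)\gtrsim\rho^{2/d}/K$, and $2/d\ge1-1/d$ for $d\le3$.

## 6. Conclusions

We have shown that the projected FEM equations of [1] can be solved to relative Euclidean accuracy $\varepsilon$, with no factor $\kappa(G)$, from a nearly minimal number of parameter values. On quasi-uniform meshes each sample costs only polylogarithmic work. The remaining work, $\tilde O(\rho^{2-1/d})$, is asymptotically smaller than the number of entries of $G$.

These are complexity results in exact arithmetic. The hidden logarithmic factors are substantial, and we have not examined floating-point stability or practical timings. For $d=3$ the additive term uses fast matrix multiplication, and it becomes $\tilde O(\rho^2)$ with classical multiplication. We leave open whether this term is necessary at coarse tolerances, and whether the factor $\log\rho$ is necessary for Euclidean accuracy in two dimensions.
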